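\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathcal I}
\newcommand{\XX}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\title{How small can the subsample be?\\ Efficient generalised linear models\\ from one aggregation query}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lumley showed that a generalised linear model with $p$ coefficients can be fitted efficiently to $N$ rows from a subsample of $n=N^{1/2+\delta}$ rows and one aggregation query. This note shows that much smaller subsamples will do, and that the limit depends on the set of values taken by the response. If that set is infinite and the dispersion is known, a query returning $p(p+3)/2$ sums allows $n=N^\delta$ for any $\delta>0$. For Poisson regression with this many sums, the smallest workable $\log n$ has order $\sqrt{\log N\log\log N}$. If the response has $s$ values and the link is canonical, $O(p^{k+1})$ sums give efficiency whenever $n/N^{1/(ks+2)}\to\infty$, and any weakening of this condition takes order $p^{k+2}$ sums. The lower bounds cover every choice of sums, and every estimator that tolerates errors in the sums that are negligible beside their standard errors.
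\end{abstract}

\section{Introduction}

A database can compute sums over a large table much more cheaply than it can export the table. \citet{lumley} used this to fit generalised linear models with two queries. The first draws $n=N^{1/2+\delta}$ of the $N$ rows, to give a starting value $\tilde\beta$. The second computes the score at $\tilde\beta$, and optionally the Fisher information, for a single scoring step. In this note I keep the two queries, change what the second one adds up, and ask how small $n$ can be without loss of first-order efficiency.

The method is as follows.
\begin{enumerate}
\item Draw $n$ rows and compute $\tilde\beta$.
\item Replace the score by a polynomial in $\beta-\tilde\beta$, chosen to have expectation very close to zero at the true $\beta$. Sum its coefficients over the table, and solve the resulting equation in memory.
\end{enumerate}

Section~\ref{theory} explains the construction and compares the results with earlier work. Sections~\ref{impl} and~\ref{examples} give the computations and explicit formulas, and Section~\ref{disc} gives the limitations. The Appendix has the formal statements and proofs.

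\section{Theory and methods}\label{theory}

A scoring step leaves an error of order $n^{-1}$, which explains the requirement $n\gg N^{1/2}$. \citet{su} obtain efficiency for general $M$-estimators when $n/\sqrt N\to\infty$, and derive the generally non-normal limit for smaller $n$.

The usual way to go further is a longer Taylor expansion. The surrogate likelihood of \citet{jordan} takes the gradient from all the data and the remaining terms from a subsample, and \citet{duan} take the Hessian from all the data as well. \citet{montagnani} and \citet{zhang} communicate third or fourth derivatives. Other approximations to the log likelihood have used Chebyshev polynomials \citep{huggins} and Pad\'e approximants \citep{wu}.

Efficiency does not require such an accurate approximation to the likelihood. The mean of an estimating function has to be right to $o(N^{-1/2})$, but the function itself only has to be within $o(1)$ of the score in mean square. Write $\mu(\eta)$ and $\theta(\eta)$ for the mean and natural parameter at linear predictor $\eta$, and consider
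\begin{equation}\label{psi}
\psi(y,\eta,t)=\theta'(\eta)\{y-\mu(\eta)\}+\sum_{l=1}^k g_l(y,\eta)t^l,
\qquad b(\eta,t)=E_{\eta+t}\,\psi(Y,\eta,t).
\end{equation}
Here $\eta$ stands for $x^T\tilde\beta$ and $t$ for $x^T(\beta-\tilde\beta)$. I call $k$ the \emph{degree} of $\psi$, and say that $\psi$ has \emph{order} $r$ if $b(\eta,t)=O(|t|^r)$ as $t\to0$ for every $\eta$. The degree determines the size of the query, which is
\[
m_k=\binom{p+k+1}{p}-1
\]
sums. Thus $m_0=p$, and $m_1=p(p+3)/2$ is the size of a score and information matrix. The order determines the size of the subsample: by Theorem~\ref{upper}, $n\gg N^{1/(r+1)}$ is enough.

Taylor expansion of the score has order $k+1$, so it gives the exponent $1/(k+2)$. With $k=0$ this is Lumley's theorem. With $k=1$ and a logistic model it is the equation of \citet{duan}, and the exponent is $1/3$.

If the response takes $s$ values, however, each $g_l$ has $s$ free values, and each of these can remove one power of $t$ from the bias. With infinitely many values, any order can be reached at degree one. The limit is then set by the growth of the variance of $g_1$. Table~\ref{tab} summarises the results.

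\begin{table}[ht]
\centering\small
\caption{Subsample sizes that give efficiency, with known dispersion. The last column refers to the stable procedures of Theorem~\ref{lower}.}\label{tab}
\begin{tabular}{llll}
\hline
Response; link & Sums & Sufficient & Can it be improved?\\
\hline
Infinitely many values; any & $m_1$ & $n=N^\delta$, any $\delta>0$ & \\
Poisson; log & $m_1$ & $\log n\ge\sqrt{\frac12\log N\log\log N}$ & at most in the constant\\
$s$ values; any & $m_1$ & $n\gg N^{1/(s+2)}$ & \\
$s$ values; canonical & $m_k$ & $n\gg N^{1/(ks+2)}$ & only with $\gtrsim p^{k+2}$ sums\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{lower} also shows that no fixed number of sums brings binomial regression down to $n=N^{o(1)}$, or Poisson regression down to a power of $\log N$.

Several ingredients are borrowed. Correcting an aggregated equation from the subsample is the surrogate-likelihood idea. The algebra for a finite response set is that of the approximations to exponentials introduced by \citet{hermite}. The stability condition in the lower bounds resembles the tolerance in the statistical query model of \citet{kearns}.

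\section{Implementation}\label{impl}

Let $\PP_N$ and $\PP_n$ denote averages over the table and the subsample, and let $g_0$ be the first term of $\psi$. For $l=0,\dots,k$ the query averages $g_l(y,x^T\tilde\beta)$ times each monomial of degree $l+1$ in $x$. The function
\[
\Psi(h)=\PP_N\big[x\,\psi(y,x^T\tilde\beta,x^Th)\big]-\PP_n\big[x\,b(x^T\tilde\beta,x^Th)\big]
\]
can then be evaluated at any $h$ without returning to the database. For $\psi$ of order $r$, put $J=-\nabla\Psi(0)$ and compute
\begin{equation}\label{est}
h_0=0,\qquad h_{l+1}=h_l+J^{-1}\Psi(h_l),\qquad \hat\beta=\tilde\beta+h_r .
\end{equation}
When $k=0$ and $r=1$, this is Lumley's estimator with the information estimated from the subsample.

\section{Examples}\label{examples}

\subsection{Counts}

For Poisson regression, define $\kappa_l$ by $z/\log(1+z)=\sum_l\kappa_lz^l$. Take $\psi=y-\mu-t\,v_q(y,\mu)$, where
\begin{equation}\label{vq}
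v_q=\mu\sum_{l=0}^q\kappa_l\,\mathrm{Ch}_l,\qquad
\mathrm{Ch}_l=\sum_{i=0}^l\binom li(-1)^{l-i}\,\frac{y(y-1)\cdots(y-i+1)}{\mu^i}.
\end{equation}
The $\mathrm{Ch}_l$ are Charlier polynomials, and $\psi$ has order $q+2$. The Fisher weight is $v_0=\mu$. Replacing it by
\[
v_2=\frac{y+\mu}2-\frac{(y-\mu)^2-y}{12\mu}
\]
allows $n\gg N^{1/5}$. Theorem~\ref{poisson} lets $q$ grow with $N$.

\subsection{Binary responses}

For logistic regression,
\[
\psi=(y-\mu)(1+t^2/12)-|y-\mu|\,t/2
\]
has degree two and order five. It allows $n\gg N^{1/6}$, where Taylor expansion with the same number of sums gives $N^{1/4}$. The factor $|y-\mu|$ also appears as the acceptance probability in the local case--control sampling of \citet{fithian}.

\subsection{Continuous responses}

Suppose the link is canonical and the response has a Lebesgue density $p_y(\eta)$, positive on an interval and zero outside it. Take $g_1=-v$, where $v(y,\eta)=p_y(\eta)^{-1}\int_y^\infty(z-\mu)p_z(\eta)\,dz$ is the Stein kernel. Integration by parts gives $b\equiv0$, so under the moment condition in the Appendix any $n\to\infty$ suffices. For the gamma family $v=-y/\eta$. This case is a regression version of the efficient two-step Stein estimators of \citet{ebner}, and is included for contrast with the discrete families.

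\section{Discussion}\label{disc}

Like Lumley's theorem, these results assume a correct model, but the estimators lean on that assumption more heavily than his do. A weight of degree $q$ in $y$ uses the first $q$ conditional moments, so the rates for $v_q$ with $q\ge2$ should not be expected for overdispersed counts. Higher orders also need more derivatives and moments. The results are asymptotic with $p$ fixed, and I have not studied finite-sample accuracy or timings.

The lower bounds are worst-case over covariate distributions, and concern sums specified before the table is scanned. They do not apply to algorithms that update an estimate during the scan, such as averaged stochastic approximation \citep{polyak}. For $s$ response values and $k\ge1$, the bound proves that the exponent $1/(ks+2)$ is optimal for $m_k$ sums once $p$ is large enough. It locates the number of sums needed to beat that exponent only up to a factor depending on $k$ and $s$.

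\appendix
\section{Theorems and proofs}

Let the rows $Z_i=(X_i,Y_i)$ be independent and identically distributed. Given $X=x$, the response has density or mass function $p_y(\eta)=\nu(y)\exp\{y\theta(\eta)-a(\theta(\eta))\}$ at $\eta=x^T\beta_0$. Any dispersion parameter is known and absorbed into $Y$. The function $\theta$ is infinitely differentiable on an open interval, has $\theta'\neq0$, and takes values in the interior of the natural parameter space. The link is canonical if $\theta(\eta)=\eta$.

The score is $\dot\ell_\beta=x\theta'(x^T\beta)\{y-\mu(x^T\beta)\}$, and $\II=\mathrm{var}(\dot\ell_{\beta_0})$ is assumed finite and nonsingular. An estimator is \emph{efficient} if it has the expansion of the maximum likelihood estimator,
\[
\beta_0+\II^{-1}\PP_N\dot\ell_{\beta_0}+o_p(N^{-1/2}).
\]

The subsample is selected independently of the data, so we may take it to be the first $n$ rows. In Theorems~\ref{upper} and~\ref{poisson}, $n\to\infty$ and $\tilde\beta$ is any function of the subsample with $\gamma=\beta_0-\tilde\beta=O_p(n^{-1/2})$. The letter $C$ denotes constants that may change from line to line.

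\subsection{Upper bounds}

Assume that, for $(\beta,h)$ in a neighbourhood of $(\beta_0,0)$, one square-integrable random variable bounds the partial derivatives in $(\beta,h)$ of orders $0$ to $2$ of $X\psi(Y,X^T\beta,X^Th)$, and of orders $0$ to $r+1$ of $Xb(X^T\beta,X^Th)$. For the functions in (a) and (b) below, this holds whenever $X$ is bounded and $X^T\beta_0$ stays in a compact subset of the domain of $\theta$.

\begin{theorem}\label{upper}
If $\psi$ has order $r\ge1$, the estimator \eqref{est} satisfies
\[
\hat\beta=\beta_0+\II^{-1}\PP_N\dot\ell_{\beta_0}+O_p\big(n^{-(r+1)/2}\big)+O_p\big((nN)^{-1/2}\big),
\]
so it is efficient if $n/N^{1/(r+1)}\to\infty$. If $k=1$ and $b\equiv0$, the first remainder is absent.

For $s\ge2$ there are functions $\psi$, polynomial in $(y,t)$ with coefficients smooth in $\eta$, that have
\begin{enumerate}
\item[(a)] degree $1$ and order $s+1$, if the response takes at least $s$ values;
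\item[(b)] degree $k$ and order $ks+1$, for any $k\ge0$, if the response takes exactly $s$ values and the link is canonical.
\end{enumerate}
\end{theorem}

\paragraph{Proof:} Put
\[
B_h=x\,b(x^T\beta_0-x^Th,\,x^Th),\qquad R_h=x\,\psi(y,\,x^T\beta_0-x^Th,\,x^Th)-B_h .
\]
Then $\Psi(\gamma)=\PP_NR_\gamma+(\PP_N-\PP_n)B_\gamma$.

We have $R_0=\dot\ell_{\beta_0}$ and $ER_h=0$ for each fixed $h$, so $E\nabla R_h=0$. A square-integrable class that is Lipschitz in a bounded Euclidean parameter, with square-integrable Lipschitz constant, is Donsker \citep[Example 19.7]{vdv}. Hence $\PP_N\nabla R_h=O_p(N^{-1/2})$ uniformly near $h=0$, and $\PP_NR_\gamma=\PP_NR_0+O_p((nN)^{-1/2})$.

The derivatives of $B_h$ of order below $r$ vanish at $h=0$. Those of order $r$ are fixed square-integrable functions, on which $\PP_N-\PP_n$ is $O_p(n^{-1/2})$. Taylor's theorem gives $(\PP_N-\PP_n)B_\gamma=O_p(n^{-1/2}|\gamma|^r+|\gamma|^{r+1})$. Therefore
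\begin{equation}\label{truth}
\Psi(\gamma)=\PP_N\dot\ell_{\beta_0}+O_p\big(n^{-(r+1)/2}\big)+O_p\big((nN)^{-1/2}\big).
\end{equation}

Since $\partial_tb(\eta,0)=\theta'\mu'+E_\eta g_1$, with $g_1=0$ if $k=0$, we have $J=\II+O_p(n^{-1/2})$. The second derivatives of $\Psi$ are uniformly $O_p(1)$ near zero. So $d_l=h_l-\gamma$ satisfies $d_0=-\gamma$ and
\[
d_{l+1}=J^{-1}\Psi(\gamma)+O_p\big((|\gamma|+|d_l|)\,|d_l|\big).
\]
By induction $d_l=O_p(N^{-1/2}+n^{-(l+1)/2})$ for $l\le r$. Substituting the bound for $d_{r-1}$ and using \eqref{truth} gives the expansion of $d_r=\hat\beta-\beta_0$. If $k=1$ and $b\equiv0$, then $B_h=0$ and $\Psi$ is affine, so $d_l=J^{-1}\PP_NR_\gamma$ exactly for all $l\ge1$.

For (a), take $g_1=-v$, where $v$ is a polynomial in $y$ of degree less than $s$ that solves
\[
\partial_t^lE_{\eta+t}\,v(Y,\eta)\big|_{t=0}=\frac{\theta'(\eta)\mu^{(l+1)}(\eta)}{l+1},\qquad l=0,\dots,s-1.
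\]
These equations say that $b=O(|t|^{s+1})$. The ratio $\partial_\eta^lp_y/p_y$ is a polynomial in $y$ of exact degree $l$. A solution of the homogeneous system is thus orthogonal to every polynomial of degree less than $s$, including itself. It vanishes at $s$ points, so it is zero. The system is therefore nonsingular, and its solution is smooth in $\eta$.

For (b), let the response values be $y_1<\dots<y_s$ and put
\begin{equation}\label{omega}
\omega(z)=\prod_{i=1}^s(z-y_i)^k .
\end{equation}
The $ks$ functions $t^le^{y_it}$, $0\le l<k$, are a basis for the solutions of $\omega(d/dt)f=0$. A linear combination of them can therefore match any $ks$ initial Taylor coefficients. Choose $a_{l,y}(\eta)$ so that
\[
\sum_{l,y}a_{l,y}\,t^le^{yt}=-\frac1t\sum_yp_y(\eta)(y-\mu)e^{yt}+O(|t|^{ks}),
\]
noting that the sum on the right vanishes at $t=0$. Put $g_{l+1}=a_{l,y}/p_y(\eta)$, interpolated by a polynomial in $y$. Since $p_y(\eta+t)$ is proportional to $p_y(\eta)e^{yt}$, we get $b=O(|t|^{ks+1})$. \qed

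\begin{theorem}\label{poisson}
Consider Poisson regression with log link and bounded covariates. Suppose $n=o(N)$ and $\log n\ge\sqrt{\frac12\log N\log\log N}$. Let $q=\lceil\log N/\log n\rceil$ and $\tilde\mu=\exp(x^T\tilde\beta)$, and let $\bar\PP$ average over the rows outside the subsample. Then
\[
\hat\beta=\tilde\beta+\big(\bar\PP[xx^Tv_q(y,\tilde\mu)]\big)^{-1}\,\bar\PP[x(y-\tilde\mu)]
\]
is efficient. It is computed from $m_1$ sums over the table, by subtracting the contribution of the subsample.
\end{theorem}

\paragraph{Proof:} With $L=\log N$ we have $q\le q_*=1+\sqrt{2L/\log L}$. For any fixed $C\ge1$,
\[
\log(C^qq!)\le q_*\big\{\tfrac12\log L-\tfrac12\log\log L+O(1)\big\}.
\]
The right side minus $\sqrt{\frac12L\log L}$ tends to $-\infty$, so
\begin{equation}\label{fact}
C^qq!=o(n)\quad\text{for every fixed }C.
\end{equation}

From \eqref{vq}, $\sum_l\mathrm{Ch}_l\,u^l/l!=e^{-u}(1+u/\mu)^y$. Let $Y$ have mean $\mu e^t$, and put $z=e^t-1$. The generating function has expectation $e^{zu}$, and the product of its values at $u$ and $u'$ has expectation $\exp(zu+zu'+uu'e^t/\mu)$. Comparing coefficients,
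\[
E\,\mathrm{Ch}_l=z^l,\qquad
E\,\mathrm{Ch}_l^2=\sum_{i=0}^l\frac{l!^2\,(e^t/\mu)^i z^{2(l-i)}}{i!\,(l-i)!^2}\le l!\,(e^t/\mu+z^2)^l .
\]
Also $|\kappa_l|\le1$, since $\kappa_l=\int_0^1\binom ul\,du$.

Condition on a subsample with $|\gamma|\le Cn^{-1/2}$; such subsamples have probability arbitrarily close to one for large $C$. Take $\mu=\tilde\mu$ and $t=x^T\gamma$. Then $E[v_q^2\mid x]\le C^qq!$ and $E[v_q\mid x]=e^{x^T\beta_0}+O(n^{-1/2})$. By \eqref{fact} and Chebyshev's inequality, $A=\bar\PP[xx^Tv_q]\to\II$ in probability.

Now $\hat\beta-\beta_0=A^{-1}\bar\PP[x\psi]$, where $\psi=y-\tilde\mu-tv_q$. The difference $x\psi-\dot\ell_{\beta_0}$ has second moment at most $C^qq!/n=o(1)$. Its mean is $E[x\tilde\mu\,t\sum_{l>q}\kappa_lz^l]$, whose norm is at most
\[
C^qn^{-(q+2)/2}\le N^{-1/2}C^q/n=o(N^{-1/2}).
\]
So $\bar\PP[x\psi]=\bar\PP\dot\ell_{\beta_0}+o_p(N^{-1/2})=\PP_N\dot\ell_{\beta_0}+o_p(N^{-1/2})$. \qed

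\subsection{Lower bounds}

Now let the link be canonical, and let $X$ take values in $\XX=\{0,\dots,M\}^p$ with unknown positive probabilities $\pi_x$. A \emph{procedure with $m$ sums} sees the subsample $S$ and chooses functions $\phi=(\phi_1,\dots,\phi_m)$ of a row, square-integrable under every $(\beta,\pi)$. It then returns a function of $S$ and $\PP_N\phi$. Both choices may depend on $N$, but $m$ is fixed.

A single real-valued sum, known exactly, could encode the whole contingency table, so some restriction is needed. For $\xi\in\mathbb R^m$ let $\|\xi\|_*=\sup\{c^T\xi:\mathrm{var}(c^T\phi)\le1\}$, where the variance is over a new row with $S$ held fixed. The procedure is \emph{stable} if adding to $\PP_N\phi$ any random error with $\|\xi\|_*=o_p(N^{-1/2})$ changes the estimate by $o_p(N^{-1/2})$.

The efficient estimators above are stable. In Theorem~\ref{upper}, such an error changes the coefficients of $\Psi$ by $o_p(N^{-1/2})$. In Theorem~\ref{poisson} it changes $A$ by $o_p(\sqrt{n/N})$ and $\bar\PP[x\psi]$ by $o_p(N^{-1/2})$. In both cases the proof still gives the efficient expansion.

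\begin{theorem}\label{lower}
Suppose a procedure with $m$ sums is stable and efficient at every $(\beta,\pi)$.
\begin{enumerate}
\item[(a)] Let the response take exactly $s\ge2$ values, and let $k\ge0$ and $M\ge ks+2$. If
\[
m<\left\{p+\binom{p+ks+1}{ks+2}\right\}\Big/\binom{p+k(s-1)}{p},
\]
then $n/N^{1/(ks+2)}\to\infty$.
\item[(b)] Let the response be Poisson, and let $m\le m_1+j-2$, where $j\ge2$ and $M\ge2^{j-1}$. There is $c>0$, depending only on $j$, such that for all large $N$
\[
\log n\ge c\,(\log N)^{1/j}(\log\log N)^{1-1/j}.
\]
\item[(c)] Let the response be binomial, with $m$, $j$ and $M$ as in (b). There is $c>0$ such that $n\ge N^c$ for all large $N$.
\end{enumerate}
\end{theorem}

The bound in (a) equals $m_1$ when $k=0$. In general it has order $p^{k+2}$, while $m_k$ has order $p^{k+1}$. Part (b) with $j=2$ matches Theorem~\ref{poisson}.

The proof starts by showing that the query must contain a nearly unbiased approximation to the score. Put $\eps=n^{-1/2}$ and $\lambda=\sqrt{n/N}$. The law of $Y$ given $X=0$ is known, so we may define
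\[
F=\mathrm{span}\{\phi_l-E[\phi_l\mid X=0]:l\le m\}.
\]
Let $\varpi(y)=\min\{(y!)^{1/3},N^{1/4}\}$ for a Poisson response, and $\varpi=1$ otherwise. Define
\[
\Delta(\beta,S)=\max_{i\le p}\,\min_{f\in F}\sum_{x\in\XX}\Big\{\lambda^{-1}\big|E_\beta[f\mid x]\big|+E_\beta\big[\varpi\,|f-\dot\ell_{\beta,i}|\bigm|x\big]\Big\}.
\]

\begin{lemma}\label{reduce}
Suppose the procedure is stable and efficient, $n\to\infty$ and $n=o(N)$. Draw $\beta$ uniformly from a closed ball, $\pi$ uniformly from the simplex, and $S$ from the resulting model. Then $\Delta(\beta+\eps u,S)\to0$ in probability for every fixed $u\in\mathbb R^p$.
\end{lemma}

\paragraph{Proof:} First fix $\beta$. The minimum in $\Delta$ is the weighted $\ell^1$ distance from $(0,\dot\ell_{\beta,i})$ to the subspace $\{(\lambda^{-1}E_\beta[f\mid\cdot\,],f):f\in F\}$. By the Hahn--Banach theorem there are $|\alpha_x|\le1$ and $|\zeta(x,y)|\le\varpi(y)$, depending on $S$ but not on $\pi$, such that
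\[
\sum_xE_\beta[(\lambda^{-1}\alpha_x+\zeta)f\mid x]=0\quad(f\in F),\qquad
\Big|\sum_xE_\beta[\zeta\dot\ell_\beta\mid x]\Big|\ge\Delta(\beta,S).
\]
Changing $\alpha_0$, or adding a constant to $\zeta(0,\cdot)$, affects neither statement. So we can arrange that $\sum_x\alpha_x=\sum_xE_\beta[\zeta\mid x]=0$, with $|\alpha_x|\le C$ and $|\zeta|\le C\varpi$.

Let $P_\pi$ be the law of a row, and put
\[
\pi'=\pi+\eps\alpha,\qquad Q(x,y)=\{\pi'_x+N^{-1/2}\zeta(x,y)\}\,p_y(x^T\beta).
\]
For each $\pi$ we have $\sup|Q/P_\pi-1|\to0$. For large $N$, therefore, $Q$ is a probability distribution, and by construction $Q\phi=P_\pi\phi$.

Form a second table with the same $S$, whose remaining rows $Z_i'$ are drawn from $Q$, each maximally coupled with $Z_i$. Write $\PP_N'$ for its averages. For any square-integrable $f$, given $(\pi,S)$,
\begin{equation}\label{couple}
E\{f(Z_i')-f(Z_i)\}^2\le2\sum f^2|Q-P_\pi|\le2\sup|Q/P_\pi-1|\;P_\pi f^2 .
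\end{equation}
Apply this to an orthonormal basis of the centred query functions, whose means agree under $Q$ and $P_\pi$. It gives $\|(\PP_N'-\PP_N)\phi\|_*=o_p(N^{-1/2})$. By stability, the estimates from the two tables differ by $o_p(N^{-1/2})$.

Next, the joint law of $\pi'$ and the second table is contiguous to that of $\pi$ and the first. For fixed $S$ the map $\pi\mapsto\pi'$ is a translation, and it stays in the simplex with probability tending to one. If $n_x$ are the covariate counts in $S$, it changes the log density of $(\pi,S)$ by
\[
\sum_xn_x\log(1+\eps\alpha_x/\pi_x)=\eps\sum_x\alpha_x(n_x/\pi_x-n)+O_p(1)=O_p(1).
\]
So the law of $(\pi',S)$ is contiguous to that of $(\pi,S)$. Given $(\pi',S)$ we have $\chi^2(Q,P_{\pi'})\le C/(N\min_x\pi'_x)$, because $E_\beta[\varpi^2\mid x]\le C$. The likelihood ratio of the remaining rows thus has conditional second moment $O_p(1)$, and contiguity follows from the Cauchy--Schwarz inequality.

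By dominated convergence, the efficient expansion holds for the first table with $\pi$ random. By contiguity it holds for the second table at $\pi'$. Since $\pi'-\pi\to0$, comparing the expansions gives $(\PP_N'-\PP_N)\dot\ell_\beta=o_p(N^{-1/2})$. By \eqref{couple}, this difference is also $(1-n/N)Q\dot\ell_\beta+o_p(N^{-1/2})$, and $|Q\dot\ell_\beta|\ge N^{-1/2}\Delta(\beta,S)$. Hence $\Delta(\beta,S)\to0$ in probability for each $\beta$, and so also for random $\beta$.

Finally, the translation $\beta\mapsto\beta+\eps u$ stays in the ball with probability tending to one, and changes the log likelihood of $S$ by $O_p(1)$. The same contiguity argument gives the result for $\beta+\eps u$. \qed

\medskip
Each part of Theorem~\ref{lower} is proved by contradiction along a subsequence. A procedure can ignore extra sampled rows, so we are free to increase $n$.

\paragraph{Proof of Theorem~\ref{lower}(a):} Put $r=ks+1$. If the conclusion fails, we may take $n\asymp N^{1/(r+1)}$, so that $\lambda\asymp\eps^r$.

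With $\omega$ as in \eqref{omega}, let $H_z(t)=\sum_{l=0}^{ks}\omega^{(l)}(z)t^{ks-l}$. At a response value $y$, the polynomial $H_y$ has degree at most $k(s-1)$. Integrating $\partial_z\{e^{-zt}H_z(t)\}=-t^r\omega(z)e^{-zt}$ gives Hermite's identity
\begin{equation}\label{herm}
H_{y_1}(t)e^{(y-y_1)t}=H_y(t)+c_yt^r+O(|t|^{r+1}),\qquad c_y=\int_{y_1}^y\omega(z)\,dz .
\end{equation}
Since $\omega$ has constant sign on $(y_1,y_2)$, we have $c_{y_2}\ne0=c_{y_1}$. The analytic function
\[
\sigma(\eta)=\sum_yc_y\{y-\mu(\eta)\}p_y(\eta)=\frac{d}{d\eta}E_\eta c_Y
\]
is therefore not identically zero. Choose the ball in Lemma~\ref{reduce} so that $\sigma(x^T\beta)\neq0$ on it for all nonzero $x\in\XX$.

By the lemma there are realisations $(\beta_N,S_N)$ with $\Delta(\beta_N+\eps u,S_N)\to0$ for all $u$ in the finite set $\XX$. Let $f_u\in F^p$ collect the $p$ minimisers, and put $A_{x,y}(u)=p_y(x^T\beta_N)f_u(x,y)$. Row rank equals column rank, so the maps $A_{x,y}:\XX\to\mathbb R^p$ span a space $V_N$ of dimension at most $m$. The two terms of $\Delta$ give
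\[
\sum_ye^{(y-y_1)\eps x^Tu}A_{x,y}(u)=o(\eps^r),\qquad
A_{x,y}(u)=p_y(x^T\beta_N)\{y-\mu(x^T\beta_N)\}\,x+o(1).
\]
Multiply the first relation by $H_{y_1}(\eps x^Tu)$, and use \eqref{herm} and the second relation:
\begin{equation}\label{extract}
\eps^{-r}\sum_yH_y(\eps x^Tu)A_{x,y}(u)=-\sigma(x^T\beta_N)\,x\,(x^Tu)^r+o(1).
\end{equation}

Let $W_N$ be the span of the products of elements of $V_N$ with polynomials in $u$ of degree at most $k(s-1)$. Its dimension is at most $m\binom{p+k(s-1)}p$. Each constant map $u\mapsto x$ is within $o(1)$ of $W_N$, using $A_{x,y_1}$. By \eqref{extract}, so is each map $u\mapsto x(x^Tu)^r$.

A polynomial of degree at most $r+1$ is determined by its values on $\XX$. It follows that the forms $(x^Tu)^{r+1}$, $x\in\XX$, span all forms of degree $r+1$. It also follows that their gradients and the constants, restricted to $u\in\XX$, span a space of dimension $p+\binom{p+r}{r+1}$. Linear independence survives small perturbations, so $\dim W_N$ is eventually at least this number. That contradicts the bound on $m$. \qed

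\paragraph{Proof of Theorem~\ref{lower}(b) and (c):} Pad the query so that $m=m_1+j-2$. If the conclusion fails, we may take $n$ equal to the claimed bound, rounded up, with $c$ small and to be chosen. Use a ball on which $\beta_1>0$. Let $K$ be the number of trials in (c), and the largest $y$ with $(y!)^{1/3}\le N^{1/4}$ in (b). In (b), $K\le\log N$ for large $N$, so $\eps K\to0$ in both cases.

\emph{Step 1: generating functions.} Let $e_1,\dots,e_p$ be the unit vectors. The set $T_\tau=\{\tau e_1,\tau e_1+e_2,\dots,\tau e_1+e_p\}$ affinely spans the hyperplane $u_1=\tau$. By Lemma~\ref{reduce} and Fubini's theorem, there are realisations $(\beta_N,S_N)$ and sets $U_N\subset[0,1]$ of measure at least $1/2$ such that $\Delta(\beta_N+\eps u,S_N)\to0$ uniformly over $u\in T_\tau$, $\tau\in U_N$. Let $f_u\in F^p$ again collect the minimisers. All estimates below are uniform in these $u$.

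For $f\in F$ and complex $w$, define
\[
G_x(w)f=\sum_{y\le K}p_y(x^T\beta_N)f(x,y)w^y,\qquad
\|f\|^2=\sum_x\sum_{y\le K}\{\varpi(y)p_y(x^T\beta_N)f(x,y)\}^2 .
\]
Use coordinates in an orthonormal basis of $F$ modulo the functions of norm zero, padded with zeros if necessary. Then $G_x(w)$ is a vector in $\mathbb C^m$. Its coefficient of $w^y$ has norm at most $1/\varpi(y)$, so
\begin{equation}\label{growth}
|G_x(w)|\le C\exp(C|w|^3).
\end{equation}

For $y\le K$ we have $p_y(x^T\beta_N+\eps x^Tu)/p_y(x^T\beta_N)\to1$ uniformly. In (b) the terms with $y>K$ contribute $O(N^{-1/4})$ to $E_{\beta_N+\eps u}[f_u\mid x]$, because $\varpi=N^{1/4}$ there. The definition of $\Delta$ therefore shows that the components of $f_u$ have bounded norm, and that
\begin{align}
G_x(e^{\eps x^Tu})f_u&=O(N^{-1/4}),\label{zero}\\
G_x(w)f_u&=x\chi_x(w)+o(1),\label{limit}
\end{align}
where $\chi_x(w)=\sum_yp_y(x^T\beta_N)\{y-\mu(x^T\beta_N)\}w^y$. Relation \eqref{limit} holds uniformly on compact sets of $w$, and so can be differentiated.

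For a Poisson response $\chi_x(w)=\mu(w-1)e^{\mu(w-1)}$. For a binomial response with success probability $\varrho$, it is $K\varrho(1-\varrho)(w-1)(1-\varrho+\varrho w)^{K-1}$. In both cases $\chi_x'(1)$ is bounded away from zero. So is $\chi_x(-1)$ when $x$ is a positive multiple of $e_1$, since $\beta_1>0$ keeps $\varrho$ away from $1/2$.

\emph{Step 2: a near linear dependence.} By \eqref{zero} and \eqref{limit},
\[
G_x'(1)f_u=\chi_x'(1)\,x+o(1),\qquad \eps^{-1}G_x(1)f_u=-\chi_x'(1)\,xx^Tu+o(1).
\]
The maps $u\mapsto x$ and $u\mapsto xx^Tu$, for $x\in\XX$, span all maps $u\mapsto a+Bu$ with $B$ symmetric. Among these, only the multiples of $e_1(u_1-\tau)$ vanish on $T_\tau$, so their restrictions to $T_\tau$ have rank $m_1-1$.

Let $\Lambda_\tau$ be the $p^2\times m$ matrix whose rows are the coordinates of the components of $f_u$, $u\in T_\tau$. We have shown that $\Lambda_\tau$, times a matrix of norm $O(1/\eps)$, is within $o(1)$ of a matrix of rank $m_1-1$ that depends only on $\tau\in[0,1]$ and is continuous in it. Hence $\Lambda_\tau$ has $m_1-1$ singular values that are at least $\eps/C$.

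For $i=0,\dots,j-1$ put
\[
\Gamma_i(w)=G_{2^ie_1}(w^{2^i}),\qquad\Omega_i=\Gamma_i\wedge\dots\wedge\Gamma_{j-1},
\]
and let $E_N=\{e^{\eps\tau}:\tau\in U_N\}$. This set lies in $[1,1+2\eps]$ and has measure at least $\eps/2$. At $w=e^{\eps\tau}\in E_N$, \eqref{zero} gives $\Lambda_\tau\Gamma_i(w)=O(N^{-1/4})$. The $j$ bounded vectors $\Gamma_i(w)$ are thus within $O(N^{-1/4}/\eps)$ of a subspace of dimension $m-m_1+1=j-1$. So
\begin{equation}\label{start}
\sup_{E_N}|\Omega_0|\le CN^{-1/4}/\eps\le N^{-1/5},
\end{equation}
provided that $c<1/10$ in (c).

\emph{Step 3: removing one factor.} For $w\in E_N$ and $i\le j-2$, let $w_*$ be $w$ times a primitive $2^{i+1}$th root of unity. Then $\Gamma_l(w_*)=\Gamma_l(w)$ for $l>i$, while $\Gamma_i(w_*)=G_{2^ie_1}(-w^{2^i})$. Let $f$ be the first component of $f_{\tau e_1}$. By \eqref{limit}, $\Gamma_i(w_*)f$ is bounded away from zero. By \eqref{zero}, $\Gamma_l(w)f=O(N^{-1/4})$. Contracting $\Omega_i(w_*)=\Gamma_i(w_*)\wedge\Omega_{i+1}(w)$ with $f$ gives
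\begin{equation}\label{down}
\sup_{E_N}|\Omega_{i+1}|\le C\Big(\sup_{|w|\le2}|\Omega_i|+N^{-1/4}\Big).
\end{equation}
On the other hand, $E_N$ has two points at least $\eps/3$ apart, and by \eqref{limit} the derivative of $\Gamma_{j-1}(w)f$ is bounded away from zero near $w=1$. Therefore
\begin{equation}\label{end}
\sup_{E_N}|\Omega_{j-1}|\ge\eps/C .
\end{equation}

\emph{Step 4: extrapolation from $E_N$.} For any $d\ge1$, the set $E_N$ contains $d+1$ points with gaps at least $\eps/(5d)$. For a polynomial $\Pi$ of degree at most $d$, Lagrange interpolation at these points gives
\begin{equation}\label{lagr}
\sup_{|w|\le2}|\Pi|\le\frac{(40d/\eps)^d}{d!}\sup_{E_N}|\Pi|\le(C/\eps)^d\sup_{E_N}|\Pi| .
\end{equation}
In (c), every $\Omega_i$ has degree at most $d=2^jK$. Combining \eqref{start}, \eqref{down} and \eqref{lagr} gives $\sup_{E_N}|\Omega_{j-1}|\le CN^{-1/5}\eps^{-(j-1)d}$. For small $c$ this contradicts \eqref{end}, which proves (c).

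In (b), put $\rho=3\cdot2^j$. By \eqref{growth} and Cauchy's estimate on a circle of radius $l^{1/\rho}$, the $l$th Taylor coefficient of $\Omega_i$ about $1$ has norm at most $C^ll^{-l/\rho}$. For large $d$, the remainder after degree $d$ is thus at most $(C\eps)^dd^{-d/\rho}$ on $E_N$, and at most $C^dd^{-d/\rho}$ on $|w|\le2$.

Suppose that $\sup_{E_N}|\Omega_i|\le n^{-D}$, where $D\to\infty$ and $D\le n$. Applying \eqref{lagr} to the Taylor polynomial of degree $d=\lfloor D\rfloor$ gives, for large $N$,
\begin{equation}\label{prop}
\sup_{|w|\le2}|\Omega_i|\le C^d\big(n^{-D/2}+d^{-d/\rho}\big)\le D^{-D/(2\rho)} .
\end{equation}
Now define
\[
D_0=\frac{\log N}{5\log n},\qquad D_{i+1}=\frac{D_i\log D_i}{3\rho\log n}.
\]
For our choice of $n$, induction gives
\[
D_i\sim a_i\,c^{-(i+1)}\left(\frac{\log N}{\log\log N}\right)^{1-(i+1)/j},\qquad i=0,\dots,j-1,
\]
where the $a_i>0$ depend only on $j$. In particular, $D_i\to\infty$ and $D_i\le D_0\le n$ for $i\le j-2$. So \eqref{start}, \eqref{prop} and \eqref{down} give $\sup_{E_N}|\Omega_i|\le n^{-D_i}$ successively for $i=0,\dots,j-1$. Choose $c$ so that $a_{j-1}c^{-j}>1$. Then $\sup_{E_N}|\Omega_{j-1}|\le n^{-1}=\eps^2$ for large $N$, contradicting \eqref{end}. \qed

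\end{document}
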